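# Does optimal interpolation survive at finite width? An early-stopping phase diagram for random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** For kernel gradient flow under label noise, Boncoraglio and Zdeborová recently found a boundary beyond which interpolation beats every stopping time. The boundary does not depend on the sample size, and the kernel lying on it is the best of its family. Such kernels arise as infinite-width limits of random-feature networks. How wide must a network be to inherit this phase diagram? We show that no finite width is enough. With $n$ samples, dimension $d$ and width $p>n$ growing proportionally, we prove an explicit necessary and sufficient condition for interpolation to be optimal. The critical geometry fails it at every finite width, and every interpolating network is beaten by an early-stopped network of the same width. For $n>d$, the boundary does not even converge to the kernel boundary as $p/d\to\infty$. Its limit depends on the sample size, and the interpolation-optimal phase ends at
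$$\frac nd=\frac{\pi+2(1-\varepsilon)^2}{\pi-2(1-\varepsilon)^2}<4.51,$$
where $\varepsilon$ is the fraction of random labels. Beyond this ratio, early stopping helps at every width and for every activation in the class considered. The cause is a band of slow modes that does not affect the test error of the kernel but controls late training at finite width.

## 1 Introduction

A model that fits noisy labels is usually expected to generalize best at some earlier point of its training. Boncoraglio and Zdeborová (2026) showed that this expectation can fail in a solvable model. They follow kernel gradient flow on data whose labels obey a linear rule, except for a fraction $\varepsilon$ drawn at random. The kernel matters through one number $b$, the ratio of its nonlinear to its linear component. Interpolation is optimal exactly when $b\ge b_{\rm c}(\varepsilon)$. At $b=b_{\rm c}$, the interpolating predictor beats all other kernels at all times. The threshold is unchanged by the sample ratio, the initialization and the input covariance.

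The same paper reports experiments in which fixed-feature networks deteriorate late in training. These networks have finitely many features, whereas the theory describes infinitely many. This suggests a question.

> **Question.** How many random features are needed for interpolation to be optimal, as it is for the limiting kernel?

Even the direction of the effect is unclear in advance. Finite width acts on the average predictor as an additional ridge (Jacot et al., 2020), and in the kernel theory a ridge makes early stopping less useful. Finite width also adds variance. Both effects vanish with growing width, so one would at least expect wide networks to approach the kernel phase diagram.

**Main theoretical result.** We obtain the exact phase diagram at every overparametrized width, and find that this expectation is false when $n>d$. The interpolation-optimal phase is always strictly smaller than that of the kernel, and it never contains the critical geometry. For $n\le d$, the kernel boundary is recovered in the wide limit. For $n>d$, the limit is a different explicit curve, and the phase disappears at $n/d=1+2/b_{\rm c}$. Between the two boundaries, early stopping helps at every finite width, with an optimal time logarithmic in the width and a gain whose decay exponent we compute. All results are proved for the nonlinear network itself, without assuming Gaussian equivalence.

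### Related work.

**Rules, facts and kernel geometry.** The data model is due to Farné et al. (2026), who analyze regularized empirical risk minimizers, including random-feature ones, by the replica method. The kernel dynamics and their phase diagram are due to Boncoraglio and Zdeborová (2026). We borrow their observation that the lowest visible eigenvalues determine the direction of late training. Their converse uses the fact that signal and noise are weighted by one spectral measure. This is no longer true at finite width.

**Random-feature asymptotics.** The model goes back to Rahimi and Recht (2007). Its spectrum was found by Pennington and Worah (2017) and Louart et al. (2018), and its ridge regression error by Mei and Montanari (2022). D'Ascoli et al. (2020) discuss the separation of this spectrum into linear and nonlinear components. These works treat converged predictors.

**Learning trajectories.** Least-squares gradient flow was analyzed by Ali et al. (2019) and Advani et al. (2020). Closest to our setting, Bodin and Macris (2021) derive the time-dependent regression error of random features under concentration and Gaussian-equivalence assumptions. They observe numerically that early stopping helps in some regimes. Cheng (2026) proves deterministic equivalents for general spectral filters in linear regression and locates optimal stopping times numerically. We know of no earlier exact condition for the random-feature endpoint to beat its whole trajectory, and of no earlier observation that this condition is discontinuous at infinite width.

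**Optimality of zero regularization.** Kobak et al. (2020) and Wu and Xu (2020) study when the best ridge penalty is zero or negative. For kernels, that threshold coincides with the early-stopping boundary. At finite width, the early-stopping boundary depends on a part of the spectrum whose effect on ridge predictors vanishes in the wide limit.

## 2 Data & random-feature dynamics

**Data model.** We use the Rules-and-Facts model with the Gaussian inputs of Farné et al. (2026). The inputs $x^1,\dots,x^n$ and the vector $w_\star$ are independent $\mathcal N(0,I_d)$, and $g_\star(x)=w_\star^\top x/\|w_\star\|$. Independently for each sample, $y^\mu=\operatorname{sign}g_\star(x^\mu)$ with probability $1-\varepsilon$, and $y^\mu$ is a uniform sign otherwise. For $0<\varepsilon<1$, set
$$a=(1-\varepsilon)\sqrt{2/\pi},\qquad L=a^{-2},\qquad b_{\rm c}=L-1>\frac\pi2-1>0.57. \tag{1}$$
The generalization error of a predictor $f$ is the probability that $\operatorname{sign}f(x)\ne\operatorname{sign}g_\star(x)$ on a new input.

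**Network.** The first layer $F\in\mathbb R^{p\times d}$ is fixed and independent of the data, with independent rows $F_j\sim\mathcal N(0,I_d)$. The predictor is
$$f(x)=\frac1{\sqrt p}\sum_{j=1}^p\beta_j\,\varphi\big(F_j^\top x/\sqrt d\big). \tag{2}$$
Throughout, the activation $\varphi$ is odd, nonlinear and $C^2$, with $\varphi'$ and $\varphi''$ bounded. For $\xi\sim\mathcal N(0,1)$, we assume $\mathbb E[\xi\varphi(\xi)]\neq0$ and normalize it to one, which only rescales time. Then
$$b=\mathbb E[\varphi(\xi)^2]-1>0$$
is the geometry parameter of the limiting kernel, related to the kernel angle by $b=\cot^2\gamma$. Sine activations of varying frequency realize every $b>0$.

**Gradient flow.** Let $Z_{\mu j}=p^{-1/2}\varphi(F_j^\top x^\mu/\sqrt d)$ and $K=ZZ^\top$. Gradient flow on $\frac12\|y-Z\beta\|^2$ from $\beta=0$ gives
$$\beta_t=Z^\top A_t(K)y,\qquad A_t(s)=\frac{1-e^{-ts}}s. \tag{3}$$

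**High-dimensional limit.** We let $n/d\to\alpha$ and $p/d\to\psi$, with $0<\alpha<\psi<\infty$. "Finite width" refers to finite $\psi$. We write $\mathcal E_{\rm gen}(t)$ for the limiting error at time $t$. As in the kernel analysis, $t\to\infty$ is taken afterwards, and the training loss then tends to zero. The benefit of stopping is
$$\Delta_{\rm stop}=\mathcal E_{\rm gen}(\infty)-\inf_{t>0}\mathcal E_{\rm gen}(t). \tag{4}$$
Early stopping is *beneficial* if $\Delta_{\rm stop}>0$. Interpolation is *optimal* if $\mathcal E_{\rm gen}(t)>\mathcal E_{\rm gen}(\infty)$ for every finite $t>0$.

## 3 Learning curves and the finite-width boundary

The learning curve is determined by three rational functions,
$$D(z)=z+\frac{bz}{1-z},\qquad Y(z)=1-z+\frac b{1-z},\qquad \Lambda(z)=\frac{(1-z)(\alpha-D(z))(\psi-D(z))}{\psi z}. \tag{5}$$
Let $\mathcal S$ be the set of real $s$ for which $\Lambda(z)=-s$ has a solution with $|z|^2<\alpha$ and $\operatorname{Im}z<0$. This solution is unique, and we call it $z(s)$. On $\mathcal S$, define
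$$\nu(ds)=\frac1\pi|\operatorname{Im}z(s)|\,ds,\qquad H(s)=\frac\alpha{|z(s)|^2}-\frac\alpha\psi. \tag{6}$$
The measure $\nu$ records how much of the rule is carried by eigenvalues of $K$ near $s$. The factor $H$ records how much label noise they transmit per unit of signal. For a $C^1$ filter $A$, put
$$\begin{aligned}M[A]&=\int A\,d\nu,\\ Q[A]&=\int(LH(s)+s-1-b)A(s)^2\,\nu(ds)+\frac12\iint\frac{H(s)-H(s')}{s-s'}\big(A(s)-A(s')\big)^2\,\nu(ds)\nu(ds').\end{aligned} \tag{7}$$
Appendix A proves that, at each $t>0$, the generalization error converges in probability to
$$\mathcal E_{\rm gen}(t)=\frac1\pi\arccos\chi_t,\qquad \chi_t=\frac{M[A_t]}{\sqrt{Q[A_t]}}. \tag{8}$$
The kernel learning curve has the same form with $H\equiv1$.

**One inequality decides whether to stop.** Let $\theta\in(0,1)$ solve the first equation below, and let $\zeta$ be the smallest positive solution of the second:
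$$(1-\theta)(\alpha-\theta)=b\theta,\qquad (\alpha-\zeta^2)(\psi-\zeta^2)=\zeta^2Y(\zeta)^2. \tag{9}$$
The lower edge of $\mathcal S$ is $s_0=-\Lambda(\zeta)>0$. Define
$$U=\frac\alpha{\zeta^2}-1-\frac{\alpha s_0}{\theta(\psi-\alpha)},\qquad V=1-\frac\alpha\psi-\frac{s_0}{Y(\theta)},\qquad B(\alpha,\psi,b)=\frac{bV-(1-\theta)U}{U+V}. \tag{10}$$
Both $U$ and $V$ are positive, and $B$ does not depend on the noise. Our first result is that, for all $0<\alpha<\psi$, $b>0$ and $0<\varepsilon<1$,
$$\boxed{\begin{aligned}b_{\rm c}(\varepsilon)\le B(\alpha,\psi,b)&\quad\Longrightarrow\quad\text{interpolation is optimal},\\ b_{\rm c}(\varepsilon)>B(\alpha,\psi,b)&\quad\Longrightarrow\quad\text{early stopping is beneficial}.\end{aligned}} \tag{11}$$
The kernel criterion is the same statement with $b$ in place of $B$.

The second line of Eq. (11) follows from a late-time expansion. The first line concerns all times at once, although $B$ only involves the endpoint and the spectral edge. Appendix B proves it by showing that a function measuring the usefulness of each mode changes sign just once across the spectrum.

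**The critical geometry always needs early stopping.** Positivity of $U$ and $V$ gives
$$B(\alpha,\psi,b)<b. \tag{12}$$
Every activation with $b\le b_{\rm c}$ therefore benefits from early stopping, whatever the sample ratio and the width. Moreover, an activation with $b>b_{\rm c}$ has a worse endpoint than the critical one (Appendix C). Consequently, *every interpolating network is strictly beaten by an early-stopped network of the same width*. The global optimality of critical interpolation holds only at $\psi=\infty$.

A strongly nonlinear activation does not remove the need to stop either. At fixed width, $B\to-1$ as $b\to\infty$. The kernel's half-line $b\ge b_{\rm c}$ is thus replaced by a bounded set, which may be empty.

## 4 The wide limit is not the kernel phase diagram

Our second result, proved in Appendix C, identifies the best boundary that width can achieve:
$$B(\alpha,\psi,b)<B_\infty(\alpha,b)\ \text{ for every finite }\psi,\qquad \lim_{\psi\to\infty}B(\alpha,\psi,b)=B_\infty(\alpha,b), \tag{13}$$
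where
$$B_\infty(\alpha,b)=\begin{cases}b,&\alpha\le1,\\[4pt] \dfrac{(1-\theta)^2\,[2\alpha-(\alpha+1)\theta]}{\alpha(\alpha-1)+(\alpha+1)\theta(1-\theta)}<b,&\alpha>1.\end{cases} \tag{14}$$
This answers the question of the introduction. If $b_{\rm c}<B_\infty$, all sufficiently large widths make interpolation optimal. Otherwise none does.

The discrepancy is substantial. At $\alpha=1.5$ and $\varepsilon=0.1$, the kernel requires $b\ge0.94$, whereas arbitrarily wide networks require $b>3.09$ (both rounded). At $\gamma=\pi/5$, kernel interpolation is optimal up to $\varepsilon\simeq0.26$. For that angle and $\alpha=2$, Eq. (14) gives $B_\infty\simeq0.29$, which is below $b_{\rm c}$ at every noise level.

**A largest sample ratio.** For $\alpha>1$, the function $B_\infty$ increases with $b$ and tends to $2/(\alpha-1)$. Hence there exist an activation and a finite width for which interpolation is optimal if and only if
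$$\boxed{\alpha<\alpha_\star(\varepsilon)=1+\frac2{b_{\rm c}}=\frac{\pi+2(1-\varepsilon)^2}{\pi-2(1-\varepsilon)^2}.} \tag{15}$$
The sample ratio, which plays no role in the kernel boundary, now separates three regimes.

- **Few samples,** $\alpha\le1$: wide networks recover the kernel phase diagram, except for its critical line.
- **Intermediate sample ratios,** $1<\alpha<\alpha_\star$: an interpolation-optimal phase exists, but it stays a positive distance away from the critical geometry.
- **Many samples,** $\alpha\ge\alpha_\star$: early stopping is beneficial for every activation and every width. This includes all $\alpha\ge(\pi+2)/(\pi-2)\simeq4.504$, however small $\varepsilon$ is.

**Why is the limit singular?** For $n>d$, the effective kernel $XX^\top/d+bI_n$ has $n-d$ eigenvalues equal to $b$, where $X$ is the input matrix. A gap $s_-=(\sqrt\alpha-1)^2$ separates them from the rest of the spectrum. These modes store labels without affecting test predictions. At finite width, they form a narrow band of $\nu$-mass of order $1/\psi$. On this band $H\simeq\alpha$, while elsewhere $H\simeq1$. Its modes are therefore noisier per unit of signal, and they are the last to be fitted. Their small weight delays their effect but does not change its sign.

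**The size of the benefit.** Suppose that $\alpha>1$ and $B_\infty<b_{\rm c}\le b$, so that the kernel and the wide network disagree. Set $\Omega=s_-$ if $b>b_{\rm c}$, and $\Omega=b+2s_-$ if $b=b_{\rm c}$. Appendix D shows that, as $\psi\to\infty$, every optimal stopping time $t_{\rm es}$ and the resulting gain satisfy
$$t_{\rm es}=(1+o(1))\frac{\log\psi}\Omega,\qquad \Delta_{\rm stop}=\psi^{-1-b/\Omega+o(1)}. \tag{16}$$
The gain vanishes, consistently with the kernel theory, but the optimal time grows only logarithmically with the width.

The gain need not be small when the width is measured against the sample size. At fixed $b$ and $\kappa=p/n>1$,
$$\lim_{\alpha\to\infty}\Delta_{\rm stop}=\frac1\pi\arctan\sqrt{\frac{b_{\rm c}}{\kappa-1}}. \tag{17}$$
This is a classification counterpart of the familiar variance floor of ridgeless regression. For $\varepsilon=0.2$ and one hundred features per sample, it equals about $3.8$ percentage points.

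## 5 Discussion and Conclusion

The learning curves of wide random-feature networks converge to those of their kernel, but their early-stopping phase diagram does not. Optimal interpolation remains possible at finite width, in the region given exactly by Eq. (11). It is confined to $n<\alpha_\star d$, and it never occurs at the best activation.

The analysis covers square loss, zero readout initialization, isotropic Gaussian inputs and smooth odd activations. It is analytical, and we report no simulations. Its conclusion agrees qualitatively with the late deterioration of fixed-feature models observed by Boncoraglio and Zdeborová (2026), although their image data lie outside our assumptions. Within this model, a network that has nothing to gain from early stopping at $\alpha\ge\alpha_\star$ cannot be obtained by widening a fixed random representation.

## Appendix A. From the nonlinear network to the learning curves

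We first construct $\nu$. We then compute the test moments of ridge predictors and pass to gradient flow by approximation. Random limits are in probability.

**Notation and identities.** Put $q_c(z)=(1-z)(c-D(z))=z^2-(1+c+b)z+c$ and $k(z)=\alpha q_\psi(z)/(\psi z)$. From $D=z^2+zY$ and $D'=Y/(1-z)$,
$$\Lambda=\frac{q_\alpha q_\psi}{\psi z(1-z)},\qquad -\psi z^2\Lambda'=(\alpha-z^2)(\psi-z^2)-z^2Y^2,\qquad k-\Lambda=(1-z+b)\Big(1-\frac D\psi\Big). \tag{A.1}$$
The definition of $\theta$ reads $D(\theta)=\alpha$. It gives
$$\frac\alpha\theta=1+\alpha+b-\theta=1+\frac b{1-\theta},\qquad Y_0:=Y(\theta)=\frac{\alpha-\theta^2}\theta=1+\alpha+b-2\theta. \tag{A.2}$$

**The spectral measure.** For $\operatorname{Im}\lambda>0$, the quartic equation $\Lambda(z)=\lambda$ has no root on the boundary of the half-disc $\{|z|^2<\alpha,\ \operatorname{Im}z<0\}$. Indeed, it has no real root. On the arc, $q_\alpha(z)/z$ is real and negative and $\operatorname{Im}D<0$, so $\psi\Lambda=(q_\alpha/z)(\psi-D)$ has negative imaginary part.

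The number of roots in the half-disc is therefore constant. For large imaginary $\lambda$, two roots are large, one is asymptotic to $\alpha/\lambda$, and one satisfies $1-z\sim b^2/(\psi\lambda)$ and lies in the upper half-plane. Hence there is exactly one root $z_\lambda$ in the half-disc.

The function $z_\lambda$ is analytic and bounded, has negative imaginary part, and behaves as $\alpha/\lambda$ at infinity. It extends continuously to the real axis, because its cluster set at a real point is connected and finite. By the open mapping theorem, any root of $\Lambda=-s$ in the half-disc is this boundary value. A nonreal boundary value cannot lie on the arc, where $\operatorname{Im}\Lambda<0$. This justifies the definition of $z(s)$, and shows that $\mathcal S$ is open and bounded.

Write $k_\lambda=k(z_\lambda)$. By Eq. (A.1), $k_\lambda-\lambda-1-b=O(1/\lambda)$. The boundary value of $\operatorname{Im}k_\lambda$ is $H|\operatorname{Im}z|$. Stieltjes inversion thus gives
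$$z_\lambda=\int\frac{\nu(ds)}{s+\lambda},\qquad k_\lambda=\lambda+1+b-\int\frac{H(s)\,\nu(ds)}{s+\lambda}. \tag{A.3}$$

On $(0,\theta]$ we have $\Lambda'<0$ by Eq. (5). By Eq. (A.1), $\Lambda'$ is positive just below $\min(1,\sqrt\alpha)$. Its first zero therefore satisfies
$$\theta<\zeta<\min(1,\sqrt\alpha),$$
and $s_0=-\Lambda(\zeta)>0$. The inverse of $\Lambda$ on $(0,\zeta)$ continues $z_\lambda$ analytically, with real values, to $\lambda>-s_0$. Its derivative diverges at $-s_0$. Hence $s_0$ is the minimum of the support of $\nu$, and $z(s)\to\zeta$ as $s\downarrow s_0$.

**Resolvent limits.** Fix $\lambda>0$. Let $G_\lambda=(K+\lambda)^{-1}$, $C_n=XX^\top/d$ and $\Phi=\mathbb E[K\mid X]$. We use Theorem 1 of Louart et al. (2018), in our normalization. For a Lipschitz activation, proportional dimensions and deterministic $X$ with $\|C_n\|_{\rm op}$ bounded, it states that
$$\big\|\mathbb E_FG_\lambda-(\varkappa\Phi+\lambda)^{-1}\big\|_{\rm op}\to0,\qquad 1-\varkappa=\frac1p\operatorname{Tr}\big[\varkappa\Phi(\varkappa\Phi+\lambda)^{-1}\big], \tag{A.4}$$
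where $\varkappa\in(0,1)$ is the unique solution of the second equation. We apply it conditionally on the data. For fixed unit vectors $u,v$, the function $u^\top G_\lambda v$ is $O(p^{-1/2})$-Lipschitz in $F$, since $\|G_\lambda Z\|_{\rm op}\le\lambda^{-1/2}$. These bilinear forms therefore concentrate around their means.

The Hermite expansion of $\Phi$ contains only odd degrees, and $\|x^\mu\|^2/d\to1$ uniformly in $\mu$. The first degree contributes $C_n+o(1)$ in operator norm. The higher degrees contribute $b+o(1)$ on the diagonal and $O(|C_{n,\mu\mu'}|^3)$ elsewhere. The latter entries have squared sum $O_{\mathbb P}(n^2/d^3)$. Thus $\|\Phi-C_n-bI_n\|_{\rm op}\to0$.

The number $\varkappa$ is bounded away from zero. Take a subsequential limit and set $\ell=b+\lambda/\varkappa$. The Marchenko–Pastur limit $m_0$ of $n^{-1}\operatorname{Tr}(C_n+\ell)^{-1}$ satisfies $1/m_0=\ell+1/(1+\alpha m_0)$. In terms of $z=\alpha m_0/(1+\alpha m_0)$, this equation and Eq. (A.4) become
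$$\ell-b=q_\alpha(z)/z,\qquad \varkappa=1-D(z)/\psi.$$
So $0<z<\theta$ and $\Lambda(z)=\lambda$. This identifies $z=z_\lambda$ and $m_0/\varkappa=1/k_\lambda$.

To include the labels, write $C_n=C_\perp+gg^\top/d$ with $g_\mu=g_\star(x^\mu)$. The matrix $C_\perp$ is orthogonally invariant and independent of $(g,y)$. Also $g^\top y/n\to a$ and $\|g\|^2/n\to1$. The Sherman–Morrison formula gives
$$\frac1ny^\top(C_n+\ell)^{-1}y\to m_0-\frac{\alpha a^2m_0^2}{1+\alpha m_0}=m_0(1-a^2z_\lambda).$$
Using also the orthogonal invariance of $C_n$, we obtain, for fixed indices,
$$(G_\lambda)_{\mu\mu'}\to\frac{\delta_{\mu\mu'}}{k_\lambda},\qquad \frac1ny^\top G_\lambda y\to\frac{1-a^2z_\lambda}{k_\lambda}. \tag{A.5}$$

**Test moments.** We use the identity behind cross-validation; see Patil et al. (2021) for its high-dimensional use. Let $E_\lambda(s)=1/(s+\lambda)$, and let $f^\lambda$ be the network with readout $Z^\top E_\lambda(K)y$. It is odd in $x$, and its Lipschitz constant is $O(\|F\|_{\rm op}/\sqrt d)$. Its test outputs therefore have bounded fourth moments.

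Append a set $T$ of fresh labelled samples, of fixed size, and mark enlarged quantities by a hat. Block inversion gives
$$(\hat G_\lambda\hat y)_T=(\hat G_\lambda)_{TT}\,\big(y^\mu-f^\lambda(x^\mu)\big)_{\mu\in T}.$$
The case $|T|=1$ shows that each entry of $\hat G_\lambda\hat y$ has a bounded fourth moment.

Now average $(\hat G_\lambda\hat y)_\mu(\hat G_{\lambda'}\hat y)_\mu$ over $T$. By exchangeability, the result is within $O(|T|^{-1/2})$, in root mean square, of the average over all samples. Likewise, the average over $T$ of the products of residuals is within $O(|T|^{-1/2})$ of its test expectation. Letting $d\to\infty$ and then $|T|\to\infty$, Eq. (A.5) gives
$$\mathbb E_{x,y}\big[(y-f^\lambda)(y-f^{\lambda'})\big]-k_\lambda k_{\lambda'}\,\frac1ny^\top G_\lambda G_{\lambda'}y\to0.$$
Replacing one factor by the label gives $\mathbb E_{x,y}[yf^\lambda]\to a^2z_\lambda$ in the same way. The resolvent identity then yields
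$$a^{-2}\,\mathbb E_x[f^\lambda f^{\lambda'}]\to\frac{k_\lambda(L-z_{\lambda'})-k_{\lambda'}(L-z_\lambda)}{\lambda-\lambda'}-L+z_\lambda+z_{\lambda'}. \tag{A.6}$$
The case $\lambda=\lambda'$ follows by continuity. Substituting Eq. (A.3), the right side becomes
$$\int(LH+s-1-b)E_\lambda E_{\lambda'}\,d\nu+\iint H(s)(s-s')\,(E_\lambda E_{\lambda'})(s)\,(E_\lambda E_{\lambda'})(s')\,\nu(ds)\nu(ds').$$
After symmetrizing the double integral, this is the bilinear form $Q[E_\lambda,E_{\lambda'}]$ associated with Eq. (7).

**Gaussian test outputs.** The following step is a short version of the central limit theorems used in Gaussian equivalence (Hu and Lu, 2023). Let $Z_j$ be column $j$ of $Z$, and let $G^{(j)}$ be the resolvent without it. The readout of $f^\lambda$ satisfies $|\beta_j|\le|Z_j^\top G^{(j)}y|$. The expression inside the absolute value is a centered $O(1)$-Lipschitz function of $F_j$. Hence $\max_j|\beta_j|=O_{\mathbb P}(\sqrt{\log p})$. Uniformly in $x$, the gradient of $f^\lambda$ is then $O_{\mathbb P}(1)$, and its Hessian has operator norm $O_{\mathbb P}(\sqrt{\log p/p})$.

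Theorem 2.2 of Chatterjee (2009) concerns a $C^2$ function $h$ of a standard Gaussian vector, with finite fourth moment. It bounds the total variation distance from $h$ to the Gaussian with the same mean and variance by
$$2\sqrt5\,\big(\mathbb E\|\nabla h\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2h\|_{\rm op}^4\big)^{1/4}\big/\operatorname{Var}h.$$
Apply this to linear combinations of $g_\star$ and finitely many $f^\lambda$; combinations with vanishing variance tend to zero. These functions are thus asymptotically jointly Gaussian over a test input. In particular, $\mathbb E_{x,y}[yf^\lambda]=a\,\mathbb E_x[g_\star f^\lambda]+o(1)$, so $\mathbb E_x[g_\star f^\lambda]\to aM[E_\lambda]$.

**From ridge to gradient flow.** Given $X$, the vectors $\sqrt pZ_j$ are independent, centered and sub-Gaussian. Hence $\|K\|_{\rm op}\le S$ with probability tending to one, for a constant $S>\sup\mathcal S$. On this event and for bounded $\|F\|_{\rm op}/\sqrt d$, the Gaussian Poincaré inequality bounds the test norm of the network with readout $Z^\top A(K)y$ by a constant times $\sup_{[0,S]}|A|$.

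The span of the $E_\lambda$ is dense in $C^1[0,S]$, since expansion at large $\lambda$ produces every polynomial. Both $M$ and $Q$ are continuous on this space. For every $C^1$ filter, the pair $(g_\star,f)$ is therefore asymptotically Gaussian, with covariance $aM[A]$ and variances $1$ and $a^2Q[A]$. In particular $Q[A]\ge M[A]^2$. Taking $A=A_t$ proves Eq. (8).

Finally, $e^{-2ts}\le\lambda/(s+\lambda)$ for $\lambda=1/(2t)$. By Eq. (A.5) and $k(\theta)>0$, the limiting mean squared training residual vanishes as $t\to\infty$.

## Appendix B. Why the spectral edge decides the comparison

This appendix proves Eq. (11). It uses $U,V>0$, which is established independently at the start of Appendix C.

**An exact comparison with the endpoint.** Since $s_0>0$, the filter $A_t$ converges on $\mathcal S$ to $A_\infty(s)=1/s$, and $M[A_\infty]=\theta$. Letting $\lambda,\lambda'\to0$ on the right side of Eq. (A.6) gives
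$$Q[A_\infty]=\frac{k'(\theta)(L-\theta)+k(\theta)}{\Lambda'(\theta)}-L+2\theta,$$
where
$$k(\theta)=(1+b-\theta)\Big(1-\frac\alpha\psi\Big),\qquad k'(\theta)=-\frac{\alpha(\psi-\theta^2)}{\psi\theta^2},\qquad \Lambda'(\theta)=-\frac{(\alpha-\theta^2)(\psi-\alpha)}{\psi\theta^2}.$$
Using Eq. (A.2),
$$Q[A_\infty]=\frac{\theta^2(L+\alpha-2\theta)}{\alpha-\theta^2}+\frac{\alpha(L-\theta)}{\psi-\alpha}=\theta(1+\eta),\qquad \eta=\frac{b_{\rm c}-b}{Y_0}+\frac{\alpha(L-\theta)}{\theta(\psi-\alpha)}. \tag{B.1}$$
Setting only $\lambda'=0$ and using Eq. (A.3) gives
$$Q[A_\infty,A]=\int\big[(L-\theta)H(s)-k(\theta)+s\big]\frac{A(s)}s\,\nu(ds)$$
for $A=E_\lambda$, and hence for every $C^1$ filter. Therefore
$$(1+\eta)M[A]-Q[A_\infty,A]=\int W(s)\frac{A(s)}s\,\nu(ds), \tag{B.2}$$
where
$$\begin{aligned}W(s)&=k(\theta)+\eta s-(L-\theta)H(s)\\ &=(b-b_{\rm c})\Big(1-\frac\alpha\psi-\frac s{Y_0}\Big)-(L-\theta)\Big(\frac\alpha{|z(s)|^2}-1-\frac{\alpha s}{\theta(\psi-\alpha)}\Big).\end{aligned} \tag{B.3}$$
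At the edge,
$$W(s_0)=(U+V)(B-b_{\rm c}).$$

Taking $A=A_\infty$ in Eq. (B.2) shows that $\int Ws^{-2}d\nu=0$. Let $\vartheta_t$ be the angle between $A_t$ and $A_\infty$ for the positive semidefinite form $Q$. Taking $A=A_t$ gives
$$\frac{\chi_t}{\chi_\infty}=\cos\vartheta_t-\frac{J(t)}{\sqrt{Q[A_t]\,Q[A_\infty]}},\qquad J(t)=\int e^{-ts}\,\frac{W(s)}{s^2}\,\nu(ds). \tag{B.4}$$

**Early stopping is beneficial for $b_{\rm c}>B$.** Here $W$ is negative near $s_0$. For a sufficiently small $\delta\in(0,s_0)$, we have $-J(t)\ge ce^{-t(s_0+\delta)}$ at large $t$, with $c>0$. On the other hand,
$$1-\cos\vartheta_t=O\big(Q[A_\infty-A_t]\big)=O(t^2e^{-2ts_0}).$$
Thus $\chi_t>\chi_\infty$ for all large $t$.

**Reduction of the converse to one sign change.** Suppose now that $b_{\rm c}\le B$, so $W(s_0)\ge0$. We will find $s_\times$ such that, on $\mathcal S$, the function $W$ is nonnegative below $s_\times$ and nonpositive above it, with finitely many zeros. Then
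$$J(t)=\int\big(e^{-ts}-e^{-ts_\times}\big)\frac{W(s)}{s^2}\,\nu(ds)>0,$$
and Eq. (B.4) gives $\chi_t<\chi_\infty$ for every $t>0$.

**Coordinates on the spectrum.** For $s\in\mathcal S$, the quartic $q_\alpha q_\psi+\psi sz(1-z)$ is a product of two real monic quadratics, one with roots $z(s)$ and $\overline{z(s)}$. Their values at $0$ and $1$ are
$$P=|z(s)|^2,\quad R=|1-z(s)|^2,\qquad \tilde P=\frac{\alpha\psi}P,\quad\tilde R=\frac{b^2}R.$$
A monic quadratic with values $P,R$ is $z^2-(1+P-R)z+P$. Comparing the coefficients of $z^3$ and $z$ gives
$$P+\tilde P=\alpha+\psi+2b+R+\tilde R, \tag{B.5}$$
$$\psi s=(1+b)(\alpha+\psi)+(R-1)\tilde P+(\tilde R-1)P. \tag{B.6}$$

Conversely, each $R>0$ determines a unique $P\in(0,\alpha)$ through Eq. (B.5). The product of the two corresponding quadratics differs from $q_\alpha q_\psi$ by a multiple of $z(1-z)$. It is therefore the quartic at the value $s(R)$ given by Eq. (B.6).

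A value $s\in\mathcal S$ has only one preimage $R$. A real factorization must keep the conjugate roots together, and $P<\alpha<\tilde P$ fixes the order of the factors. Since $s(R)\to\infty$ as $R\to\infty$, the intermediate value theorem shows that $R$ increases with $s$ on all of $\mathcal S$, even across gaps. At the edge, $P_0=\zeta^2$ and $R_0=(1-\zeta)^2$.

Let a dot denote $R\,d/dR$. Equation (B.5) gives
$$\dot P=\sigma P,\qquad \sigma=\frac{\tilde R-R}{\tilde P-P},\qquad \tilde P-P>\psi-\alpha+2b+R+\tilde R, \tag{B.7}$$
so $|\sigma|<1$. Since $\psi H=\tilde P-\alpha$, we can regard
$$\psi W=\text{const}+\eta\,\psi s-(L-\theta)\tilde P \tag{B.8}$$
as a function of $R>0$.

**The case $\eta<0$.** The inequality $Q[A_\infty]\ge\theta^2$ gives $|\eta|\le1-\theta$. Hence $c=(L-\theta)/|\eta|-1$ is positive. By Eqs. (B.6)–(B.8),
$$\psi\dot W/\eta=(1-\sigma)(R\tilde P-\tilde RP)-\sigma(P+c\tilde P).$$
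This is positive for $R\ge b$, where $\sigma\le0$. For $R<b$, it equals $\sigma\tilde P(\Xi-c)$, with $\sigma>0$ and
$$\Xi=\frac P{\tilde P}\left[\frac{R\tilde P/(\tilde RP)-1}{1-R/\tilde R}\,\big(\tilde P-P-\tilde R+R\big)-1\right].$$

Wherever $\Xi>0$, we have $R\tilde P>\tilde RP$. At such a point, $P/\tilde P$ and $R\tilde P/(\tilde RP)$ increase, with logarithmic derivatives $2\sigma$ and $2(1-\sigma)$. The positive denominator $1-R/\tilde R$ decreases. The positive factor $\tilde P-P-\tilde R+R$ has derivative $2(R\tilde P-\tilde RP)/(\tilde P-P)>0$. Thus $\Xi$ strictly increases wherever it is positive, and it crosses the level $c$ at most once.

It follows that $W$ first strictly increases and then strictly decreases, with the first stage possibly absent. Together with $W(s_0)\ge0$, this gives the required sign pattern.

**The case $\eta\ge0$.** For $R>R_0$, put $\rho=b^2/(RR_0)$ and $\omega=P/\tilde P_0<1$. Then $P-P_0=-\omega(\tilde P-\tilde P_0)$ and $\tilde R-\tilde R_0=-\rho(R-R_0)$. Equation (B.5) becomes
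$$(1-\omega)(\tilde P-\tilde P_0)=(1-\rho)(R-R_0). \tag{B.9}$$
By Eq. (B.8), $W\ge0$ at points of $\mathcal S$ with $\rho\ge1$, strictly if $\rho>1$. Because $\int Ws^{-2}d\nu=0$, some point of $\mathcal S$ has $\rho<1$ and $W\le0$.

Every point of $\mathcal S$ with $\rho<1$ has $P<\zeta^2$, and so $R<(1+\zeta)^2$. These points lie in the interval
$$I=\{R:\ R_0<R<(1+\zeta)^2,\ \rho<1\}.$$
Since $I$ is nonempty, $b<1-\zeta^2$. Also $b>B\ge b_{\rm c}>0.57$. On $I$, we therefore have
$$b<1,\qquad P<P_0<0.43,\qquad \tilde R<b<R<2.75,\qquad \rho>b^2>0.32. \tag{B.10}$$

Let $N=\tilde P_0-P_0$, which exceeds $\psi-\alpha+4b$ by Eq. (B.7). Equations (B.6), (B.8) and (B.9) give
$$\frac{\psi W}{\tilde P-\tilde P_0}=\frac{\psi W(s_0)}{\tilde P-\tilde P_0}+\eta\Gamma-(L-\theta), \tag{B.11}$$
where
$$\Gamma=\frac{\psi(s-s_0)}{\tilde P-\tilde P_0}=R-1+\omega(1-\tilde R)+(1-\omega)\Big(P_0+\frac N{1-\rho}\Big).$$
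On $I$, we have $\Gamma>(1-\omega)\tilde P_0-1>N-1>\psi-\alpha$. Evaluating Eq. (B.11) at the point where $W\le0$ gives $\eta(\psi-\alpha)\le L-\theta$. By Eqs. (A.2) and (B.1), and $Y_0\ge2\sqrt b$, this implies
$$\psi-\alpha\ge\frac b{b-b_{\rm c}}\cdot\frac{L-\theta}{1-\theta}\cdot Y_0>2.3\cdot1.57\cdot1.5>5.$$
Hence $N>7$, $\omega<1/16$ and $-2.75/N<\sigma<0$ on $I$.

Since $\dot\rho=-\rho$ and $\dot\omega=\sigma\omega$,
$$\dot\Gamma=R+\omega\tilde R+\sigma\omega(1-\tilde R)-\sigma\omega\Big(P_0+\frac N{1-\rho}\Big)-(1-\omega)\frac{N\rho}{(1-\rho)^2}.$$
The preceding bounds give
$$(1-\rho)^2\dot\Gamma<0.68^2\,(2.75+0.07+0.02)+0.68\cdot\frac{2.75}{16}-\frac{15}{16}\cdot7\cdot0.32<0.$$
Also $\tilde P-\tilde P_0$ is positive and increasing on $I$. The right side of Eq. (B.11) is therefore strictly decreasing, unless $\eta=W(s_0)=0$, in which case it is a negative constant. This gives the required sign pattern and completes the proof of Eq. (11).

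## Appendix C. Comparison with the kernel boundary

**The edge quantities are positive.** Write $Y=Y(\zeta)$, $u=\alpha/\zeta^2-1>0$ and $\tau=\zeta u/Y$. Equation (9) reads $\psi-\zeta^2=Y^2/u$. Hence
$$D(\zeta)-\alpha=\zeta Y(1-\tau),\qquad \psi-D(\zeta)=\frac{Y^2}u(1-\tau),\qquad \psi-\alpha=\frac{Y^2}u(1-\tau^2).$$
In particular $0<\tau<1$. Let $\bar s,\bar U,\bar V$ denote $s_0,U,V$ divided by $1-\alpha/\psi$. Substitution gives
$$\bar s=(1-\zeta)Y\,\frac{1-\tau}{1+\tau},\qquad \bar V=1-\frac{\bar s}{Y_0},\qquad \bar U=\frac{u+\tau^2}{1-\tau^2}-\frac u{(1+\tau)^2}\cdot\frac{(1-\zeta)\alpha}{\theta Y}. \tag{C.1}$$
Since $\zeta>\theta$, we have $\bar s<(1-\theta)^2+b<Y_0$. Thus $\bar V$ is positive, uniformly in $\psi$. By Eq. (A.2), $(1-\zeta)\alpha/\theta<1-\zeta+b<Y$, so $\bar U>0$. Finally,
$$B=\frac{b-(1-\theta)U/V}{1+U/V} \tag{C.2}$$
strictly decreases with $U/V$. This proves Eq. (12).

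**The wide limit.** As $\psi\to\infty$, Eq. (9) forces $\zeta\to\min(1,\sqrt\alpha)$. Since $\bar s$ is bounded,
$$U=u-\frac{\alpha\bar s}{\theta\psi}\to\max(\alpha-1,0).$$
For $\alpha\le1$, this gives $B\to b$. For $\alpha>1$, we have $Y\to\infty$, $\tau\to0$ and $\bar s\to b$. Hence $V\to V_\infty=(1+\alpha-2\theta)/Y_0$. Inserting $U/V=(\alpha-1)/V_\infty$ into Eq. (C.2) and using Eq. (A.2) gives Eq. (14).

**No finite width reaches the limit.** It remains to prove the inequality in Eq. (13) for $\alpha>1$. We have
$$\alpha/\theta<1+\alpha+b=2\zeta+Y(1-\zeta+\zeta\tau).$$
Equation (C.1) then gives
$$\bar U>u\left[1-\frac{(1-\zeta)(1-\zeta+\zeta\tau)}{(1+\tau)^2}\right]-\frac{2(1-\zeta)\tau}{(1+\tau)^2}.$$
The fraction in brackets is at most $(1-\zeta)^2+2\zeta(1-\zeta)\tau/(1+\tau)$. The last fraction is less than $1-\zeta^2$. Using $\zeta^2(1+u)=\alpha$, we obtain
$$\bar U>\alpha-1+\frac{2\zeta(1-\zeta)u}{1+\tau}.$$
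The last term is positive. It equals $(1-\zeta)Y-\bar s$, so it also exceeds $b-\bar s$. Since $\alpha-1<1+\alpha-2\theta$,
$$\bar U>\alpha-1+\frac{(\alpha-1)(b-\bar s)}{1+\alpha-2\theta}=(\alpha-1)\frac{\bar V}{V_\infty}.$$
By Eq. (C.2), $B<B_\infty$.

**The sample threshold.** For $\alpha>1$, write
$$B_\infty=\frac{(1-\theta)[2\alpha-(\alpha+1)\theta]}{\alpha(\alpha-1)/(1-\theta)+(\alpha+1)\theta}.$$
The numerator is positive and decreases with $\theta$, while the denominator increases. As $b$ grows from $0$ to $\infty$, $\theta$ decreases from $1$ to $0$. Thus $B_\infty$ increases to $2/(\alpha-1)$ without reaching it. Together with Eqs. (11) and (13), this proves Eq. (15).

**Strongly nonlinear activations.** Fix $\alpha,\psi$ and let $b\to\infty$. Since $Y>b$, we have $u>b^2/\psi$ and $\theta<\zeta\to0$. Also $\tau^2=(\alpha-\zeta^2)/(\psi-\zeta^2)\to\alpha/\psi$. Hence $\bar U\ge u[1-(1+\tau)^{-2}]$ grows at least as $b^2$, while $\bar V<1$. It follows that $B\to-1$.

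**Comparison across activations.** By Eq. (B.1),
$$\chi_\infty^{-2}=\frac{L+\alpha-2\theta}{\alpha-\theta^2}+\frac{\alpha(L-\theta)}{\theta^2(\psi-\alpha)}. \tag{C.3}$$
The second term decreases with $\theta$. The first has derivative $2\theta(b_{\rm c}-b)/(\alpha-\theta^2)^2$, where $b$ and $\theta$ are related by Eq. (9). Since $\theta$ decreases with $b$, the endpoint error strictly increases with $b$ on $[b_{\rm c},\infty)$, as used after Eq. (12).

## Appendix D. Stopping time and gain at large width

We prove Eq. (16) for $\alpha>1$ and $B_\infty<b_{\rm c}\le b$. Positive constants $c,C$ do not depend on $t$ or $\psi$.

**Two spectral bands.** Equation (B.5) can be written as
$$R(\alpha-P)(\psi-P)=P(R+b)^2.$$
On $\mathcal S$, we have $P<\alpha$ and $(1-\sqrt P)^2\le R\le(1+\sqrt P)^2$. Thus $R(\alpha-P)=O(1/\psi)$, and the two factors cannot both be small. Equations (B.5) and (B.6) leave two possibilities.

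- On the *slow band*, $R=O(1/\psi)$, $P=1+O(\psi^{-1/2})$ and $s=b+O(\psi^{-1/2})$.
- On the *main band*, $P=\alpha+O(1/\psi)$ and $s=b+R+O(1/\psi)\ge b+s_--o(1)$.

The slow band has mass $O(1/\psi)$, since $|\operatorname{Im}z|\le\sqrt R$. For a matching lower bound, note that, locally uniformly in $\xi\ne0$,
$$\sqrt\psi\,\big[\Lambda(1-\xi/\sqrt\psi)+b\big]\to(\alpha-1)\xi+b^2/\xi.$$
By Hurwitz's theorem, $|\operatorname{Im}z(s)|\ge c\psi^{-1/2}$ whenever $|s-b|\le b\sqrt{(\alpha-1)/\psi}$. The mass is therefore of order $1/\psi$.

Since $\Lambda\to q_\alpha(z)/z$, the measure $\nu$ converges weakly to a semicircle of mass $\alpha$ with edges $b+(\sqrt\alpha\pm1)^2$. Moreover, $H$ is bounded and tends to one on the main band. Equation (8) thus converges to the kernel learning curve, at $t=\infty$ and uniformly on each interval $(0,T]$. For $b\ge b_{\rm c}$, that curve is strictly decreasing (Boncoraglio and Zdeborová, 2026). For any fixed $T$ and large $\psi$, no time $t\le T$ improves on the endpoint.

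**The angle term.** We claim that
$$c\int A^2d\nu\le Q[A]\le C\int A^2d\nu.$$
For the lower bound, $Q[A]$ is affine in $L$ and nonnegative for all $L>\pi/2$. Hence $Q[A]\ge(L-\pi/2)\int HA^2d\nu$, and $H>1-\alpha/\psi$.

For the upper bound, it suffices to bound the difference quotients of $H$ from above. They are negative within the slow band, where $R<b$. They are bounded between the bands. Over the range of $R$ in the main band, Eqs. (B.6) and (B.7) give $dH/dR=O(1/\psi)$ and $ds/dR\to1$. This proves the claim.

For large $t$, it follows that $1-\cos\vartheta_t$ is comparable to $\min_{r\in\mathbb R}\int(e^{-ts}-r)^2d\nu$. Fix a small $\delta>0$. For all sufficiently large $t$ and $\psi$,
$$ce^{-2t(b+s_-+\delta)}\le1-\cos\vartheta_t\le C\psi^{-1}e^{-2t(b-\delta)}+Ce^{-2t(b+s_--\delta)}. \tag{D.1}$$
The lower bound holds because $\nu$ has mass bounded away from zero both below $b+s_-+\delta$ and above $b+s_-+2\delta$.

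**Balancing the two bands.** On the slow band, $W$ converges uniformly to $(\alpha-1+V_\infty)(B_\infty-b_{\rm c})<0$. Its contribution to $-J(t)$ lies between $c\psi^{-1}e^{-t(b+\delta)}$ and $C\psi^{-1}e^{-t(b-\delta)}$.

On the main band, $W=(b-b_{\rm c})(1-s/Y_0)+O(1/\psi)$, with $Y_0>b+s_-$. If $b>b_{\rm c}$, its contribution to $J(t)$ lies between $ce^{-t(b+s_-+\delta)}$ and $Ce^{-t(b+s_--\delta)}$ for large $t$. If $b=b_{\rm c}$, the contribution is $O(\psi^{-1}e^{-t(b+s_--\delta)})$, which is negligible compared with that of the slow band.

In both cases, Eqs. (B.4) and (D.1) give, for all large $t$ and $\psi$,
$$\frac c\psi e^{-t(b+\delta)}-Ce^{-t(b+\Omega-2\delta)}\le\frac{\chi_t}{\chi_\infty}-1\le\frac C\psi e^{-t(b-\delta)}-ce^{-t(b+\Omega+2\delta)}.$$
The upper bound is positive only if $t\ge(\log\psi-C)/(\Omega+3\delta)$. This bounds $t_{\rm es}$ from below and the gain from above. At $t=\log\psi/(\Omega-4\delta)$, the lower bound is at least $c\psi^{-1-(b+\delta)/(\Omega-4\delta)}$. Comparing this with the upper bound at $t_{\rm es}$ gives
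$$t_{\rm es}\le\frac{b+\delta}{b-\delta}\cdot\frac{\log\psi}{\Omega-4\delta}+C.$$
Since $\chi_\infty$ stays in a compact subset of $(0,1)$, differences in $\chi$ and in test error are comparable. Letting $\delta\to0$ proves Eq. (16).

**A fixed number of features per sample.** Let $\psi=\kappa\alpha$ and $\alpha\to\infty$. Then $\theta\to1$, and Eq. (C.3) gives $\chi_\infty^{-2}\to1+b_{\rm c}/(\kappa-1)$. Expanding Eq. (A.3) at large $\lambda$ gives
$$\int d\nu=\alpha,\qquad \int s\,d\nu=\alpha^2+\alpha(1+b)\Big(1+\frac\alpha\psi\Big),\qquad \int H\,d\nu=\alpha+\frac{\alpha(1+b)^2}\psi.$$
Since $A_t/t\to1$ as $t\downarrow0$,
$$\lim_{t\downarrow0}\chi_t^{-2}=1+\frac{1+b}\psi+\frac L\alpha\Big(1+\frac{(1+b)^2}\psi\Big),$$
which tends to one. The optimally stopped error therefore vanishes, and Eq. (17) follows.
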